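\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\title{A short proof of a Lyapunov stability criterion for stochastic systems of a random structure with a concentration point of jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the criterion of Lukashiv, Malyk, Chepeleva and Nazarov for asymptotic stochastic stability of It\^o equations with Markov switchings whose jump times converge to a finite point. The drift and the diffusion are assumed to be Lipschitz and to vanish at the origin, and a strict Lyapunov inequality is imposed at the jump times. The proof consists of one exponential identity and one telescoping sum. It also shows that the solution is zero from the concentration point on. No restriction on the size of the jumps is used. This matters, because we show that the original summability condition on the jumps is incompatible with the Lyapunov inequality when the latter is required at every state.
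\end{abstract}

\section{Introduction}

The stability of an impulsive system is often studied in two steps. One first controls the solution at the jump times $t_k$, and then bounds it between them; see \cite{NTS} for deterministic sampled systems. Here the jump times have a concentration point,
\[
\lim_{k\to\infty}t_k=t^*<\infty .
\]
This makes the second step easier. Consider, for instance,
\[
dx(t)=x(t)\,dt,\qquad x(t_k)=\tfrac12x(t_k-),\qquad t_k=1-2^{-k},\quad k\ge1 .
\]
On $[t_k,t_{k+1})$ the solution equals $2^{-k}e^{t}x(0)$. The unstable flow has only one unit of time in which to act, so the solution tends to zero as $t\uparrow1$ and then stays there. We show that the same reasoning applies to nonlinear stochastic equations, with $e^t$ replaced by the exponential of a single continuous process.

The result in question is the main theorem of Lukashiv, Malyk, Chepeleva and Nazarov \cite[Theorem 2]{LMCN}; we refer throughout to the arXiv version. Their method comes from \cite{LYY,LLMGN}. Existence of solutions is treated in \cite{LM}, and stabilization in \cite{LMSN}. The argument of \cite{LMCN}, the only one we know of, combines a Gronwall estimate on each interval, a moment estimate for the jump, and the maximal inequality and convergence theorem for supermartingales. In its formula (22), a mean square estimate is used as a pathwise bound $\|x(t)\|\le3\|x(t_k)\|$ between jumps. No deterministic constant gives such a bound, even for geometric Brownian motion. The times $t\ge t^*$ are also not covered by that formula.

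Theorem 1 below gives the pathwise bound with one random constant for all intervals. The criterion, Theorem 2, then follows without Gronwall's inequality, moment estimates for the solution, or a supermartingale argument. The ingredients are classical: the stochastic exponential, the logarithm of the norm as a tool in stability theory \cite{Kh,MY}, and the summation of a Lyapunov inequality \cite{Ku}. For scalar linear equations, Theorem 1 amounts to the usual explicit solution; see \cite[Theorem 3]{LCLD} for a version with impulses and switching. Our contribution is to use these tools across all the intervals at once.

The whole proof is in Section 2. The later sections describe the scope of the criterion and are not needed for it.

\section{Problem statement and proof of the criterion}

Let $0=t_0<t_1<t_2<\dots$, $K=\{t_k:k\ge1\}$ and $t^*=\lim t_k$. We study the equation
\begin{equation}\label{sde}
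dx(t)=a(t,\xi(t),x(t))\,dt+b(t,\xi(t),x(t))\,dw(t),\qquad t\in\R_+\setminus K,
\end{equation}
with the jumps
\begin{equation}\label{jump}
x(t_k)-x(t_k-)=g_k(\xi(t_k-),\eta_k,x(t_k-)),\qquad k\ge1,
\end{equation}
and the initial data
\begin{equation}\label{init}
x(0)=x_0\in\R^m,\qquad \xi(0)=y\in\mathbf Y,\qquad \eta_0=h\in\mathbf H .
\end{equation}
The three sources of randomness are independent: a continuous-time Markov chain $\xi$ on a finite set $\mathbf Y$, a Markov chain $(\eta_k)$ on $\mathbf H$, and a standard Wiener process $w$ in $\R^m$. They generate the filtration $(\mathfrak F_t)$, augmented as usual, in which $\eta_k$ is revealed at time $t_k$. The maps $a,b,g_k$ are measurable, and matrices carry the Hilbert--Schmidt norm.

The assumptions of \cite[Theorem 2]{LMCN} on the coefficients are that, for all values of the arguments,
\begin{gather}
\|a(t,y,x)\|^2+\|b(t,y,x)\|^2+\|g_k(y,h,x)\|^2\le C(1+\|x\|^2),\label{growth}\\
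\|a(t,y,x)-a(t,y,x')\|^2+\|b(t,y,x)-b(t,y,x')\|^2\le L\|x-x'\|^2,\label{lip}\\
\|g_k(y,h,x)-g_k(y,h,x')\|^2\le L_k\|x-x'\|^2,\qquad \sum_{k\ge1}L_k<\infty .\label{lipg}
\end{gather}
As in \cite[Remark 1]{LMCN}, stability refers to the trivial solution, so that
\begin{equation}\label{zero}
a(t,y,0)=0,\qquad b(t,y,0)=0 .
\end{equation}
In this section only \eqref{lip} and \eqref{zero} are used.

An equation \eqref{sde} with globally Lipschitz coefficients of linear growth has a unique strong solution from any initial value \cite{MY}. Solving on one interval after another defines $x$ on $[0,t^*)$. No jump is prescribed at a finite $t^*$, so the solution continues by \eqref{sde} from $x(t^*)=x(t^*-)$. The existence of this limit will be proved.

The sequence $Z_k=(\xi(t_k),\eta_k,x(t_k))$ is a Markov chain. Its transition probability $\Pb_k(\zeta,\cdot)$ is the law of $Z_{k+1}$ for the system started from $\zeta=(y,h,x)$ at time $t_k$.

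\textbf{Definition 1.} For non-negative measurable functions $v_k$ on $\mathbf Y\times\mathbf H\times\R^m$, $k\ge0$, the discrete Lyapunov operator is
\[
(lv_k)(\zeta)=\int v_{k+1}(\zeta')\,\Pb_k(\zeta,d\zeta')-v_k(\zeta).
\]

\textbf{Definition 2.} Such a sequence is a Lyapunov function if
\[
v_{\inf}(r)=\inf_{k,y,h,\ \|x\|\ge r}v_k(y,h,x),\qquad
v_{\sup}(r)=\sup_{k,y,h,\ \|x\|\le r}v_k(y,h,x)
\]
are positive and finite for $r>0$, with $v_{\inf}(r)\to\infty$ as $r\to\infty$ and $v_{\sup}(r)\to0$ as $r\to0$.

Positivity is the usual convention, and it is used in \cite[(24), (26)]{LMCN}. The continuity of these two functions, also required there, will not be needed.

\textbf{Definition 3.} The system \eqref{sde}--\eqref{init} is stable in probability if for all $\varepsilon,\varepsilon'>0$ there is $\delta>0$ such that
\begin{equation}\label{stab}
\Pb\Big\{\sup_{t\ge0}\|x(t)\|>\varepsilon\Big\}<\varepsilon'
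\qquad\text{whenever }\|x_0\|<\delta,\ y\in\mathbf Y,\ h\in\mathbf H .
\end{equation}
It is asymptotically stochastically stable on the whole if, in addition, for all initial data and all $\varepsilon>0$,
\begin{equation}\label{attr}
\lim_{T\to\infty}\Pb\Big\{\sup_{t\ge T}\|x(t)\|>\varepsilon\Big\}=0 .
\end{equation}

We begin with the behaviour of the solution between jumps.

\textbf{Theorem 1.} Let \eqref{lip} and \eqref{zero} hold, and let $t^*\le\infty$. For any initial data there is a continuous process $Y$ on $[0,\infty)$ such that, almost surely,
\begin{equation}\label{exp}
\|x(t)\|=e^{Y(t)-Y(s)}\|x(s)\|\qquad\text{for all }k\ge0\text{ and }t_k\le s\le t<t_{k+1},
\end{equation}
and for every $T\ge0$
\begin{equation}\label{Ybound}
\E\sup_{t\le T}|Y(t)|\le c(T):=(\sqrt L+2L)\,T+2\sqrt{LT}.
\end{equation}

\textit{Proof of Theorem 1.} Put $u=\|x(t)\|^2$ and evaluate $a,b$ along the solution. By \eqref{lip} and \eqref{zero}, $\|a\|^2+\|b\|^2\le Lu$. Define
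\[
\alpha=\frac{2x^{\top}a+\|b\|^2}{2u},\qquad \beta=\frac{b^{\top}x}{u},
\]
with $\alpha=0$ and $\beta=0$ when $u=0$ or $t\ge t^*$. Then $|\alpha|\le\sqrt L+L$ and $\|\beta\|^2\le L$. Let
\[
Y(t)=\int_0^t(\alpha-\|\beta\|^2)\,ds+\int_0^t\beta^{\top}dw .
\]
Doob's inequality gives $\E\sup_{t\le T}|\int_0^t\beta^{\top}dw|^2\le4LT$, and \eqref{Ybound} follows. On each interval $[t_k,t_{k+1})$, It\^o's formula gives
\[
du=u\,\big[2\alpha\,dt+2\beta^{\top}dw\big],\qquad
de^{-2Y}=e^{-2Y}\big[(4\|\beta\|^2-2\alpha)\,dt-2\beta^{\top}dw\big].
\]
The first equation is valid also where $u=0$, since $a$ and $b$ vanish there. The cross-variation term is $-4ue^{-2Y}\|\beta\|^2dt$, so $d(ue^{-2Y})=0$ on the interval. This is \eqref{exp}.

\textit{End of proof of Theorem 1.}

\textbf{Theorem 2.} Let $t^*<\infty$, and suppose that:

1) the conditions \eqref{lip} and \eqref{zero} hold;

2) there are Lyapunov functions $(v_k)$ and $(\rho_k)$ such that, for all initial data \eqref{init}, almost surely
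\begin{equation}\label{lyap}
(lv_k)(Z_k)\le-\rho_k(Z_k),\qquad k\ge0 .
\end{equation}

Then the system \eqref{sde}--\eqref{init} is asymptotically stochastically stable on the whole. Moreover, almost surely $x(t^*-)=0$ and $x(t)=0$ for all $t\ge t^*$.

\textit{Proof of Theorem 2.} By \eqref{lyap}, $\E v_{k+1}(Z_{k+1})+\E\rho_k(Z_k)\le\E v_k(Z_k)$. Summing over $k$ and using Markov's inequality, we obtain for every $r>0$
\begin{equation}\label{sum}
\sum_{k\ge0}\Pb\{\|x(t_k)\|\ge r\}\le\sum_{k\ge0}\frac{\E\rho_k(Z_k)}{\rho_{\inf}(r)}\le\frac{v_0(y,h,x_0)}{\rho_{\inf}(r)} .
\end{equation}
Put $M=\sup_{t\le t^*}|Y(t)|$, which is finite. By \eqref{exp},
\begin{equation}\label{path}
\|x(t)\|\le e^{2M}\|x(t_k)\|\qquad\text{for all }k\ge0\text{ and }t\in[t_k,t_{k+1}).
\end{equation}

By \eqref{sum} and the Borel--Cantelli lemma, $x(t_k)\to0$ almost surely. Hence $x(t^*-)=0$ by \eqref{path}. Uniqueness and \eqref{zero} give $x(t)=0$ for $t\ge t^*$, which proves \eqref{attr}.

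Now let $R>0$. If $\sup_{t\ge0}\|x(t)\|>\varepsilon$, then by \eqref{path} either $M>R$, or $\|x(t_k)\|\ge\varepsilon e^{-2R}$ for some $k$. For $\|x_0\|\le\delta$, the bounds \eqref{Ybound} and \eqref{sum} therefore yield
\begin{equation}\label{final}
\Pb\Big\{\sup_{t\ge0}\|x(t)\|>\varepsilon\Big\}\le\frac{c(t^*)}{R}+\frac{v_{\sup}(\delta)}{\rho_{\inf}(\varepsilon e^{-2R})} .
\end{equation}
Choosing first $R$ large and then $\delta$ small proves \eqref{stab}.

\textit{End of proof of Theorem 2.}

\textbf{Remark 1.} Theorem 2 contains \cite[Theorem 2]{LMCN}, where $\rho_k$ is denoted by $a_k$. We have not used \eqref{growth}, \eqref{lipg}, or the two further conditions on the jumps imposed in \cite[(7), (8)]{LMCN} for the existence of a solution.

\textbf{Remark 2.} Stability on the whole is sometimes understood to include boundedness in probability, uniformly over each ball of initial values. This also follows from \eqref{final}: fix $\delta$, and take first $R$ and then $\varepsilon$ large.

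\section{Stability in the absence of a concentration point}

The condition $t^*<\infty$ is a standing assumption in \cite{LMCN}, but it is not repeated in the statement of the theorem. For completeness we treat $t^*=\infty$ as well. Here \eqref{lipg} is used, in a first-passage argument of the kind familiar from the inequalities of L\'evy and Ottaviani.

\textbf{Theorem 3.} Let $t^*=\infty$ and $\theta=\sup_k(t_{k+1}-t_k)<\infty$. Suppose that conditions 1) and 2) of Theorem 2 hold, together with \eqref{lipg} and $g_k(y,h,0)=0$. Then the system \eqref{sde}--\eqref{init} is asymptotically stochastically stable on the whole.

\textit{Proof of Theorem 3.} The derivation of \eqref{sum} is unchanged. Choose $N\ge1$ with $L_k\le1/4$ for $k>N$, so that $\|x(t_k)\|\ge\frac12\|x(t_k-)\|$ for these $k$. Fix $\varepsilon>0$ and put $r=\frac12\varepsilon e^{-2c(\theta)}$.

For $k\ge N$, let $\tau$ be the first time in $[t_k,t_{k+1})$ at which $\|x(t)\|\ge\varepsilon$, and let $\tau=t_{k+1}$ if there is none. The bounds on $\alpha,\beta$ and the It\^o isometry give
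\[
\E\big\{|Y(t_{k+1})-Y(\tau)|\ \big|\ \mathfrak F_\tau\big\}\le c(\theta).
\]
Thus $|Y(t_{k+1})-Y(\tau)|\le2c(\theta)$ with conditional probability at least $1/2$. When this happens and $\tau<t_{k+1}$, the identity \eqref{exp} and the choice of $N$ give $\|x(t_{k+1})\|\ge r$. Hence $\Pb\{\tau<t_{k+1}\}\le2\Pb\{\|x(t_{k+1})\|\ge r\}$, and for $n\ge N$
\[
\Pb\Big\{\sup_{t\ge t_n}\|x(t)\|>\varepsilon\Big\}\le2\sum_{k>n}\Pb\{\|x(t_k)\|\ge r\}.
\]
By \eqref{sum}, the right-hand side tends to zero as $n\to\infty$, which proves \eqref{attr}. For $n=N$ and $\|x_0\|\le\delta$ it is at most $2v_{\sup}(\delta)/\rho_{\inf}(r)$. The supremum over $[0,t_N)$ is estimated as in \eqref{final}, with $t_N$ in place of $t^*$. Adding the two bounds, and taking $R$ large and then $\delta$ small, proves \eqref{stab}.

\textit{End of proof of Theorem 3.}

\textbf{Remark 3.} The assumption $\theta<\infty$ cannot be omitted. Take $m=1$, $b=0$, $g_k=0$ and $t_{k+1}-t_k=3^{k+1}$. Let $a=x$ on the first third of each interval and $a=-x$ on the rest. Then $x(t_{k+1})=e^{-3^k}x(t_k)$, so \eqref{lyap} holds with $v_k=|x|$ and $\rho_k=|x|/2$. Yet $x(t_k+3^k)=e^{(3^k+1)/2}x_0$ is unbounded for $x_0\neq0$.

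\section{Model example}

Consider the scalar equation
\[
dx(t)=a(\xi(t))x(t)\,dt+b(\xi(t))x(t)\,dw(t)
\]
with the two regimes $(a,b)=(1,\,0.3)$ and $(a,b)=(-0.5,\,2.1)$ and the jump times $t_k=2-1/k$, $k\ge1$, of \cite[Section 5, Case 1]{LMCN}. We take different jumps,
\[
x(t_k)=\eta_k\,x(t_k-),
\]
where $\eta_1,\eta_2,\dots$ are independent and equal to $1/4$ or $5/4$ with probability $1/2$ each. The first regime is unstable by itself, and each jump is an expansion with probability $1/2$.

Given $\xi$, the solution between jumps is a geometric Brownian motion with time-dependent coefficients and drift rate at most $1$. Therefore, from any state at time $t_k$,
\[
\E\big\{|x(t_{k+1})|\ \big|\ Z_k\big\}\le\tfrac34e^{t_{k+1}-t_k}|x(t_k)| .
\]
The Lyapunov function $v_k=e^{2-t_k}|x|$ thus satisfies $lv_k\le-\frac14v_k$ everywhere. By Theorem 2 the system is asymptotically stochastically stable on the whole, and $x(t)=0$ for $t\ge2$, whatever the generator of $\xi$. The smallest admissible constants in \eqref{lipg} are $L_k=9/16$, so this system is not covered by \cite[Theorem 2]{LMCN}.

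\section{Discussion}

In \cite[(16)]{LMCN}, as in \eqref{lyap}, the Lyapunov inequality is written along the solution. In practice one verifies it at every state, as we did in Section 4. With a concentration point, this is possible only if \eqref{lipg} is dropped.

\textbf{Theorem 4.} Let $t^*<\infty$ and let \eqref{growth}--\eqref{lipg} hold. Then there are no Lyapunov functions $(v_k)$, $(\rho_k)$ with $(lv_k)(y,h,x)\le-\rho_k(y,h,x)$ for all $k,y,h,x$.

\textit{Proof of Theorem 4.} Suppose that there are, and choose $r>0$ with $\rho_{\inf}(r)\ge1$. Start two solutions $x,x'$ at time $t_n$, driven by the same $\xi,\eta,w$, with $\|x(t_n)\|=3r$ and $x'(t_n)=0$. Put $z=x-x'$. If $\|z\|\ge2r$, then one of the two solutions has norm at least $r$. Applying the summation \eqref{sum} to each of them from the index $n$, we get
\begin{equation}\label{contr}
\sum_{j\ge0}\Pb\{\|z(t_{n+j})\|\ge2r\}\le2v_{\sup}(3r)\qquad\text{for every }n .
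\end{equation}
The proof of Theorem 1 used only the bound $\|a\|^2+\|b\|^2\le Lu$. By \eqref{lip}, the coefficients of $z$ satisfy this bound with $u=\|z\|^2$. So \eqref{exp} holds for $z$, with a process $Y_n$ such that $Y_n(t_n)=0$ and $\E\sup_{t_n\le t\le t^*}|Y_n(t)|\le c(t^*-t_n)$. Once $L_k<1$ for all $k>n$, it follows from \eqref{lipg} that
\[
\|z(t_{n+j})\|\ge3r\,e^{Y_n(t_{n+j})}\prod_{i=1}^{j}\big(1-\sqrt{L_{n+i}}\big).
\]
For fixed $j$, the right-hand side tends to $3r$ in probability as $n\to\infty$. Every term of the series in \eqref{contr} therefore tends to $1$, which contradicts its uniform bound.

\textit{End of proof of Theorem 4.}

If the inequality is required only along solutions started at time $0$, it is compatible with \eqref{growth}--\eqref{lipg}. For example, take $m=1$, $a=b=0$, $g_1=-x$, $g_k=0$ for $k\ge2$, and $v_k=\rho_k=|x|$. Changing the drift in this example to $a=1$ for $t>t^*$ preserves \eqref{growth}--\eqref{lipg} and \eqref{lyap}, but gives $x(t)=t-t^*$ for $t\ge t^*$. Thus the convention \eqref{zero} cannot be dropped. Theorem 2 assumes only the weaker form of the Lyapunov inequality, so it proves the criterion under both readings.

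\section{Conclusion}

For Lipschitz coefficients vanishing at the origin, a single continuous process $Y$ describes the change of $\|x(t)\|$ on all the intervals between jumps. When the jump times have a finite limit, $Y$ is bounded up to that limit, and the criterion of \cite{LMCN} reduces to summing the Lyapunov inequality. The proof places no restriction on the size of the jumps. It therefore applies to systems with a Lyapunov inequality valid at every state, which the original summability condition excludes.

\begin{thebibliography}{99}

\bibitem{NTS} Ne\v{s}i\'c, D.; Teel, A.R.; Sontag, E.D. Formulas relating $\mathcal{KL}$ stability estimates of discrete-time and sampled-data nonlinear systems. Systems \& Control Letters 1999, 38, 49--60.

\bibitem{LMCN} Lukashiv, T.; Malyk, I.V.; Chepeleva, M.; Nazarov, P.V. Stability of stochastic dynamic systems of a random structure with Markov switchings in the presence of concentration points. arXiv:2305.11735. Journal version: AIMS Mathematics 2023, 8, 24418--24433.

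\bibitem{LYY} Lukashiv, T.O.; Yurchenko, I.V.; Yasinskii, V.K. Lyapunov function method for investigation of stability of stochastic Ito random-structure systems with impulse Markov switchings. I. General theorems on the stability of stochastic impulse systems. Cybernetics and Systems Analysis 2009, 45, 281--290.

\bibitem{LLMGN} Lukashiv, T.; Litvinchuk, Y.; Malyk, I.V.; Golebiewska, A.; Nazarov, P.V. Stabilization of stochastic dynamical systems of a random structure with Markov switches and Poisson perturbations. Mathematics 2023, 11, 582.

\bibitem{LM} Lukashiv, T.; Malyk, I. Existence and uniqueness of solution of stochastic dynamic systems with Markov switching and concentration points. International Journal of Differential Equations 2017, 7958398.

\bibitem{LMSN} Lukashiv, T.; Malyk, I.V.; Satagopam, V.P.; Nazarov, P.V. Stabilization of stochastic dynamic systems with Markov parameters and concentration point. Mathematics 2025, 13, 2307.

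\bibitem{Kh} Khasminskii, R. Stochastic Stability of Differential Equations, 2nd ed. Springer, Berlin, 2012.

\bibitem{MY} Mao, X.; Yuan, C. Stochastic Differential Equations with Markovian Switching. Imperial College Press, London, 2006.

\bibitem{Ku} Kushner, H.J. Stochastic Stability and Control. Academic Press, New York, 1967.

\bibitem{LCLD} Liu, X.; Cheng, P.; Liu, X.; Deng, F. Almost sure and moment exponential stability of regime-switching diffusions with renewal-driven impulses. arXiv:2612.09707, 2026.

\end{thebibliography}

\end{document}
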